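# Optimal learning of local Pauli noise channels with and without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for characterizing correlated Pauli noise often assume that errors obey a conditional independence structure, so that their distribution is a local Gibbs measure. Earlier works learn such noise from polynomially many queries and without auxiliary qubits, but they treat the interaction strength $\beta$ as a constant. Since $\beta$ diverges as soon as some error becomes rare, this leaves open whether locality itself makes noise learnable, and whether entanglement helps.

We answer both questions. With entangled ancillas, $\widetilde\Theta(n/\epsilon^2)$ queries are necessary and sufficient to learn local Pauli noise of unknown structure on $n$ qubits to diamond distance $\epsilon$, however large $\beta$ is. Once $\beta$ exceeds a multiple of $\log(n/\epsilon)$, the optimal number for ancilla-free protocols built from single-qubit or stabilizer operations is $\widetilde\Theta(\beta^2n^2/\epsilon^4)$, and it is attained in a SPAM-robust way. At logarithmic $\beta$ no ancilla-free protocol of any kind does better, so the advantage of entanglement is exactly quadratic. For unbounded $\beta$ every ancilla-free protocol needs $\exp(n^{\Omega(1)})$ queries, even on a known two-dimensional lattice. The same construction gives the optimal copy complexity of low-temperature Gibbs state tomography with single-qubit measurements.

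## I. Introduction

Learning an arbitrary Pauli channel in diamond norm takes exponentially many queries [1]. Entanglement with an ancilla gives an exponential advantage for estimating its eigenvalues [2–4], but the channels behind this separation have correlations that involve most of the device. Experiments instead fit local models, in which the errors form a Markov random field [5, 6].

For such models, the known results suggest that ancillas are unnecessary. Flammia and Wallman [5] learn a Markov field with known graph and positive marginals from $\mathcal O(\epsilon^{-2}n^2\log n)$ measurements. Rouzé and Stilck França [7] remove the need to know the graph and reach diamond distance $\epsilon$ with $\widetilde{\mathcal O}(n^r/\epsilon^2)$ queries for $r$-body potentials. Both protocols are ancilla-free and robust to state preparation and measurement (SPAM) errors.

However, both guarantees degrade when local error patterns become unlikely. The constants in [7] are doubly exponential in the size $\beta$ of the potentials, and an error of probability $p$ forces $\beta=\Omega(\log(1/p))$. For classical Markov fields such a dependence is avoidable, because they can be learned in total variation at a rate independent of $\beta$ [8]. But an ancilla-free learner never sees a full sample of the error, which led the authors of [5] to suggest that this learning problem is inherently different.

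In this work we prove that it is, and we determine by how much. Up to logarithmic factors, the optimal numbers of queries are as follows.

| Size of the potentials | With entanglement | Without ancillas |
|---|---|---|
| constant $\beta$ | $n/\epsilon^2$ | $n/\epsilon^2$ |
| $\beta=C\log(n/\epsilon)$, $C$ large | $n/\epsilon^2$ | $n^2/\epsilon^4$ |
| larger $\beta$ | $n/\epsilon^2$ | $\beta^2n^2/\epsilon^4$ (single-qubit or stabilizer operations) |
| unbounded | $n/\epsilon^2$ | $\exp(n^{\Omega(1)})$ |

The upper bounds follow from known ideas. In particular, the factor $\beta^2/\epsilon^4$ comes from the usual combination of Pinsker's inequality with the symmetrized relative entropy [9–11]. Our main contribution is the matching lower bound, which shows that this seemingly crude argument is optimal in $n$, $\epsilon$ and $\beta$ at once. It differs from the $e^{\Omega(\beta)}$ lower bounds for recovering the potentials [9, 12], whose hard instances are close in total variation.

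The hard channels consist of about $n$ small patches. Each patch contains a bit $y$ with an unknown bias $\pm\delta$, where $\delta\approx\epsilon/\sqrt n$. We write $y$ as an integer combination of other bits with coefficients up to $M\approx\beta/\delta$, so that $\pm\delta y$ is an admissible sum of potentials. We then arrange that an ancilla-free query senses $y$ only with strength $1/M$. Finding the sign of the bias therefore takes $M^2/\delta^2\approx\beta^2n^2/\epsilon^4$ queries.

The main difficulty is that local potentials must enforce $y\in\{0,1\}$ without revealing $y$, even to a learner who entangles all $n$ qubits. For this we borrow three ideas: the recursive construction of private circuits [13, 14], inclusion–exclusion over fault paths [15], and hiding a bit behind a measurement basis that is announced too late [16].

## II. Preliminaries

Let $\mathbb P_n$ be the set of $n$-qubit Pauli strings and $w(P)$ the weight of $P$. We set $P\cdot Q=0$ if $P$ and $Q$ commute and $P\cdot Q=1$ otherwise, and write $\chi_Q(P)=(-1)^{P\cdot Q}$. A distribution $\mu$ on $\mathbb P_n$ defines the channel $\mathcal P(\rho)=\sum_P\mu(P)P\rho P$, with eigenvalues $\alpha_Q=\sum_P\mu(P)\chi_Q(P)$. Two such channels satisfy $\|\mathcal P-\mathcal P'\|_\diamond=\|\mu-\mu'\|_1$.

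Fix constants $r$ and $D$. The class $\mathcal G_n(\beta)$ consists of the distributions
$$\mu(P)\propto\exp\Big(\sum_{h\in H}\theta^h(P_h)\Big),\qquad |h|\le r,\quad |\theta^h|\le\beta,$$
where $H$ is a list of subsets of $[n]$ and each qubit lies in at most $D$ of them. Neither $H$ nor the potentials are known to the learner. Every such $\mu$ has full support and a conditional independence graph of degree at most $D(r-1)$.

A protocol must output, with probability at least $2/3$, a channel within diamond distance $\epsilon$ of $\mathcal P$. We consider the least number of queries in three models.

- $N_{\rm ent}$: all operations and ancillas are allowed.
- $N_{\rm free}$: the learner has the $n$ qubits and classical memory, and applies arbitrary adaptively chosen instruments between queries. This covers concatenation and mid-circuit measurements. By [3, Prop. 1] it also covers operations that are separable between the system and an ancilla.
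- $N_{\rm std}$: as for $N_{\rm free}$, but the learner starts from $|0^n\rangle$ and uses either only single-qubit instruments, or only Clifford gates and Pauli measurements. We call these protocols *standard*. They include those of [5, 7].

Clearly $N_{\rm ent}\le N_{\rm free}\le N_{\rm std}$. We put
$$N_0=n/\epsilon^2,\qquad L=\log(n\beta/\epsilon),$$
and tildes hide powers of $L$.

**Theorem 1.** *There are absolute constants $r_0,\beta_0,\epsilon_0,c>0$ such that the following holds for fixed $r\ge r_0$ and $D\ge2$, with $C=4rD^2$. If $\epsilon\le\epsilon_0$, $\beta\ge\beta_0$ and $\beta/\epsilon\le\exp(n^c)$, then*

*(a)* $\ \Omega(N_0)\le N_{\rm ent}\le\mathcal O(N_0\log n)$,

*(b)* $\ \widetilde\Omega\big(\min\{e^{c\beta}N_0,\ \beta^2N_0^2\}\big)\le N_{\rm std}\le\mathcal O\big(\min\{e^{C\beta}N_0,\ \beta^2N_0^2\}\log n\big)$,

*(c)* $\ N_{\rm free}\ge\widetilde\Omega\big(\min\{e^{c\beta}N_0,\ N_0^2\}+\beta^{0.9}N_0\big)$.

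*The upper bound in (a) also holds for $\beta=\infty$. The upper bound in (b) is SPAM-robust and uses only single-qubit Cliffords. The lower bounds hold for a known $H$ of constant range on the square lattice.*

The table in the introduction follows. For its last row, take $\beta=\epsilon_0\exp(n^c)$ and $\epsilon=\epsilon_0$ in (c).

We will use the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$ between nonnegative vectors. It satisfies
$$d^2(p,q)\le\|p-q\|_1,\qquad d^2\Big(\sum_ip_i,\sum_iq_i\Big)\le\sum_id^2(p_i,q_i).\tag{1}$$
Moreover, consider two adaptive experiments with $N$ steps. If the laws of the next outcome satisfy $d^2\le\kappa$ after every history, then the two transcripts are at total variation distance at most $\sqrt{N\kappa}$.

## III. Learning the channel from its low-weight eigenvalues

We first prove the upper bounds, using the following result from the appendix of [7]. One run of a random single-qubit Clifford circuit containing $k$ queries yields, for all $Q$ at once, a random variable bounded by $3^{w(Q)}$ with mean $C_Q\alpha_Q^k$. The factor $C_Q$ depends only on the SPAM errors, and is $1$ in their absence.

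Assume, as in [7], that $|C_Q|\ge C_{\rm SPAM}$ for the strings of interest. We divide the empirical mean for $k=1$ by that for $k=0$. By Hoeffding's inequality, $\mathcal O(C_{\rm SPAM}^{-2}\tau^{-2}\log n)$ runs then carry out the first step below with probability $2/3$.

> **Algorithm 1: EigenvalueMatching**
> **Input:** an accuracy $\tau$.
> 1. Estimate every $\alpha_Q$ with $w(Q)\le2rD$ to within $\tau/2$.
> 2. Return any $\nu\in\mathcal G_n(\beta)$ whose eigenvalues are within $\tau/2$ of these estimates.

**Lemma 2.** *Let the eigenvalues of $\mu,\nu\in\mathcal G_n(\beta)$ differ by at most $\tau$ on all strings of weight at most $2rD$, and let $\gamma=(e^{-2D\beta}/4)^{2rD}$. Then*
$$\|\mu-\nu\|_1^2\le2D4^rn\,\tau\min\{\beta,\tau/\gamma\}.$$

*Proof.* Expand $\log(\mu/\nu)=\sum_Qv_Q\chi_Q$. At most $2D4^rn$ coefficients with $Q\ne I$ are nonzero. They all have $w(Q)\le r$, and their absolute values sum to at most $2D4^rn\beta$. Pinsker's inequality gives
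$$\|\mu-\nu\|_1^2\le\sum_P(\mu(P)-\nu(P))\log\frac{\mu(P)}{\nu(P)}\le\tau\sum_{Q\ne I}|v_Q|.\tag{2}$$

It remains to show that $|v_Q|\le\tau/\gamma$. Take $i$ in the support of $Q$. Let $A$ consist of $i$ and all hyperedges of either model that contain $i$, so that $|A|\le2rD$. Fourier inversion gives $|\mu_A-\nu_A|\le\tau$ pointwise. Every single-qubit conditional probability is at least $e^{-2D\beta}/4$, so $\mu_A,\nu_A\ge\gamma$ and $|\log(\mu_A/\nu_A)|\le\tau/\gamma$.

By conditional independence, changing $P_i$ changes $\log(\mu/\nu)$ and $\log(\mu_A/\nu_A)$ by the same amount, which is at most $2\tau/\gamma$. Pair each $P$ with its product with a fixed Pauli on qubit $i$ that anticommutes with $Q_i$. Averaging over the pairs gives $|v_Q|\le\tau/\gamma$. ∎

The upper bound in Theorem 1(b) follows by taking the largest $\tau$ for which the bound of Lemma 2 is at most $\epsilon^2$. Unlike in [7], the potentials need not be bounded away from zero.

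For (a) we argue as in [8]. Bell pairs and Bell measurements give independent samples from $\mu$. With $N$ samples, the minimum distance estimator has expected $\ell_1$ error $\mathcal O(\sqrt{{\rm VC}/N})$, where ${\rm VC}$ is the VC dimension of the sets $\{P:\nu(P)>\nu'(P)\}$ with $\nu,\nu'$ in the class [17, Chs. 3, 4 and 6]. For a fixed pair of hypergraphs, these are positivity sets of functions in a vector space of dimension $\mathcal O(n)$. There are $n^{\mathcal O(n)}$ pairs, so ${\rm VC}=\mathcal O(n\log n)$ for every $\beta$.

## IV. Hiding bits in Pauli errors

We now turn to the lower bounds. A *block* consists of $b$ data qubits and $2b+1$ flag qubits, where $b$ is a constant fixed later. Given an error $P$ on a block, let $E\in\mathbb P_b$ be its restriction to the data. Read the bit-flip components of $P$ on the flags as a pair $(B,s)\in\mathbb P_b\times\{0,1\}$. The bit stored in the block is
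$$\varphi(P)=B\cdot E+s\pmod 2 .$$

Take a set $V$ of blocks and a distribution $\pi$ on $\{0,1\}^V$, and let $\mu(P)\propto\pi\big((\varphi(P_i))_{i\in V}\big)$. Since $\varphi$ is balanced, one samples $\mu$ by drawing $a\sim\pi$ and then each $P_i$ uniformly from $\varphi^{-1}(a_i)$.

Given $a_i$, the channel on block $i$ can be implemented in three steps.

1. Measure a uniformly random $B_i\in\mathbb P_b$ on the data, with outcome $(-1)^{k_i}$. Form the *record* $(B_i,o_i)$, where $o_i=k_i+a_i$.
2. Draw a uniform bit $s_i$, except that $s_i=o_i$ if $B_i=I$. Replace the data by the maximally mixed state on the $(-1)^{o_i+s_i}$ eigenspace of $B_i$.
3. Measure the flags in the computational basis and flip them according to $(B_i,s_i)$.

Indeed, fix $B_i\ne I$ and $s_i$. Averaging over $E$ preserves $I$, multiplies $B_i$ by $(-1)^{a_i+s_i}$ and annihilates all other Pauli operators. Steps 1 and 2 have the same effect. For $B_i=I$, both descriptions depolarize the data and have $s_i=a_i$.

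Only the records involve $a$. We give the learner all the classical data produced in these steps, which can only help. The input to each query of an ancilla-free protocol is then a function of the transcript alone. For a standard protocol it is a product across blocks or a mixture of stabilizer states, and it remains so when some blocks are measured.

For a state $\rho$ of the data qubits, the *response* $f(a)$ is the law of the records $(B_i,o_i)_{i\in V}$ given $a$. We call a map $f$ from $\{0,1\}^V$ to probability vectors *$\eta$-hiding* if $f=\sum_{S\subseteq V}f_S$, where $f_S$ depends only on $a_S$ and
$$\Big\|\sum_{S\supseteq A}f_S(a)\Big\|_1\le\eta^{|A|}\qquad\text{for all $a$ and all $A\subseteq V$.}\tag{3}$$
We call it *positively $\eta$-hiding* if the $f_S$ can also be chosen nonnegative, with $\|f_S(a)\|_1$ independent of $a$. In that case the learner effectively sees a random set $S$ of bits. In general the terms $f_S$ have signs.

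**Lemma 3.** *Every response is $\eta$-hiding with $\eta=2^{1-b/2}$. It is positively $\eta$-hiding if $\rho$ is a mixture of block product states or of stabilizer states.*

*Proof.* Write $B_A=\bigotimes_{i\in A}B_i$. For any state $\sigma$ on the data qubits of $A$,
$$\mathbb E_B\,{\rm tr}(\sigma B_A)^2=2^{-b|A|}\,{\rm tr}(\sigma^2)\le2^{-b|A|}.\tag{4}$$
The response is
$$f(a)(B,o)=4^{-b|V|}\,{\rm tr}\Big(\rho\bigotimes_{i\in V}\frac{I+(-1)^{o_i+a_i}B_i}{2}\Big).$$
Expand the product, and let $f_S$ be the term that picks the second summand exactly on $S$. Summing over $S\supseteq A$ restores the projectors outside $A$. The norm in (3) thus equals $\mathbb E|{\rm tr}(\sigma B_A)|$, where $\sigma$ is the state left on $A$ after the other blocks are measured. This state is independent of $B_A$, so (4) bounds the norm by $2^{-b|A|/2}$.

For the second claim we use different expansions. These can be averaged, so it suffices to treat the components of the mixture.

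Let $\rho$ be a product across blocks, and put $g={\rm tr}(\rho_iB_i)$. Then
$$\frac{1+(-1)^{o_i+a_i}g}{2}=\frac{1-|g|}{2}+|g|\,\mathbf 1\big[(-1)^{o_i+a_i}g>0\big].$$
The first term does not depend on $a_i$, and the second has mass $\mathbb E|g|\le2^{-b/2}$. Expanding the product over blocks gives the claim.

Let $\rho$ be a pure stabilizer state. The sets $S$ with ${\rm tr}(\rho B_S)\neq0$ form a subspace of $\mathbb F_2^V$. Call their union $T_B$. The entries of $f(a)$ with basis $B$ depend only on $a_{T_B}$. Let $f_S$ keep the entries with $T_B=S$, so that its mass is $\Pr[T_B=S]$.

Suppose that $T_B\supseteq A$. A random member of the subspace contains half of $A$ on average, so some member meets $A$ in a set $A'$ with $|A'|\ge|A|/2$. The value of $B_{A'}$ is then certain once the blocks outside $A'$ are measured. By (4), this has probability at most $2^{-b|A'|}$ for each fixed $A'$. A union bound gives $\Pr[T_B\supseteq A]\le2^{|A|}2^{-b|A|/2}$. ∎

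## V. Hiding a parameter in a local Gibbs measure

Throughout this section $M$ is a sufficiently large integer and $t=\lceil18\log_2M\rceil\le27\log M$. We will mask a bit by adding to it a random subset sum
$$W(x)=\sum_{j=1}^tW_jx_j,\qquad x\in\{0,1\}^t .$$
The next lemma says that a low-degree observer of $x$ barely notices a unit shift of this sum.

**Lemma 4.** *There are $W_1,\dots,W_t\in[M]$ with the following property. Let $G$ and $\widetilde G$ be vector-valued functions on $\{0,1\}^t$, where $\widetilde G$ has degree at most $t/50$. Suppose that $\|G(x)\|_1\le\Lambda$ with $\Lambda\ge1$, and that $\|G(x)-\widetilde G(x)\|_1\le M^{-3}$, for all $x$. Put $g(s)=\mathbb E_x\big[\mathbf 1[W(x)=s]\,G(x)\big]$. Then for every integer $s$,*
$$\|g(s)-g(s-1)\|_1=\mathcal O(\Lambda M^{-2}).$$
*If moreover $G\ge0$, then*
$$d^2\big(g(s),g(s-1)\big)=\mathcal O(\Lambda M^{-3}).$$

*Proof.* Draw the $W_j$ independently and uniformly. For $4\pi/M\le|\omega|\le\pi$ we have $|\mathbb Ee^{i\omega W_j}|\le\pi/(M|\omega|)\le1/4$, and hence $\mathbb E|\cos(\omega W_j/2)|\le\sqrt{5/8}<0.8$. Define
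$$R(\omega)=\sum_{|T|\le t/50}\ \prod_{j\notin T}|\cos(\omega W_j/2)| .$$
There are at most $2^{0.142t}$ terms, so in this range $\mathbb ER(\omega)\le2^{0.142t}\,0.8^{0.98t}\le2^{-t/6}\le M^{-3}$. Fix weights for which the integral of $R$ over this range is at most $2\pi M^{-3}$.

Let $\hat g(\omega)=\mathbb E_x[e^{i\omega W(x)}G(x)]$. We always have $\|\hat g(\omega)\|_1\le\Lambda$. The Walsh coefficients of $\widetilde G$ have norm at most $2\Lambda$, so also $\|\hat g(\omega)\|_1\le2\Lambda R(\omega)+M^{-3}$. Use the first bound for $|\omega|<4\pi/M$ and the second elsewhere. This gives
$$\int_{-\pi}^{\pi}|\omega|^k\,\|\hat g(\omega)\|_1\,d\omega=\mathcal O(\Lambda M^{-k-1}),\qquad k=1,2.\tag{5}$$
The case $k=1$ and Fourier inversion prove the first claim.

For the second claim we use a discrete form of Glaeser's inequality. If $\psi:\mathbb Z\to[0,\infty)$ has second differences bounded in absolute value by $\Delta>0$, then
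$$\big(\sqrt{\psi(1)}-\sqrt{\psi(0)}\big)^2\le2\Delta .$$
To see this, assume by symmetry that $v=\psi(1)-\psi(0)>0$. Then $\psi(1-j)-\psi(-j)\ge v-j\Delta$. Summing over $0\le j\le\lfloor v/\Delta\rfloor$ and using $\psi\ge0$ gives $\psi(1)\ge v^2/(2\Delta)$. The left side is at most $v^2/\psi(1)$, which proves the inequality.

Apply it to translates of each nonzero coordinate $g_o$ of $g$, with $\Delta=\frac1{2\pi}\int\omega^2|\hat g_o(\omega)|\,d\omega$. Summing over $o$ and using (5) with $k=2$ finishes the proof. ∎

Fix these weights. Let $u$ be an integer with $\ell=\lceil\log_2(tM+2)\rceil$ binary digits, and set
$$y=u-W(x).$$
Note that $2^\ell\le4tM$ and $|y|\le4tM$. We consider two Boolean circuits of size $t^{\mathcal O(1)}$.

- The *strict* circuit has inputs $(x,u)$ and accepts exactly when $y\in\{0,1\}$.
- The *relaxed* circuit has $10t$ further inputs $z$, and accepts exactly when $y\in\{0,1\}$ or $z=0$.

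In the relaxed circuit every pair $(x,u)$ can occur. This will supply the positivity needed in Lemma 4 when the response is only $\eta$-hiding.

Next we turn the circuits into local constraints. A *network* is a subgraph of a square grid with one bit on each edge. Some vertices carry one further bit, called a *terminal*. Each vertex imposes a constraint on its at most five bits. For an assignment $a$ of all bits, let ${\rm viol}(a)$ count the violated constraints, and let $Z(\zeta)=\sum_a\zeta^{{\rm viol}(a)}$. Thus $Z(0)$ is the number of solutions.

**Proposition 5** (see the Appendix). *There is an absolute constant $\eta_*>0$ such that each of the two circuits has a network in a grid of side $t^{\mathcal O(1)}$, whose terminals are the bits of $x$ and $u$, with the following properties.*

1. *The pair $(x,u)$ has the same law in a uniformly random solution as in a uniformly random accepted input.*
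2. *$Z(\zeta)-Z(0)\le M^2\zeta\,Z(0)$ for $0\le\zeta\le M^{-2}$.*
3. *Let $f$ be $\eta_*$-hiding, and let $F(x,u)$ be the average of $f(a)$ over the solutions with terminals $(x,u)$. There is a function $\widetilde F$, defined for all $(x,u)$ and of degree at most $t/50$ in $x$, such that $\|\widetilde F\|_1\le2M^{0.1}$ everywhere and $\|F-\widetilde F\|_1\le M^{-3}$ wherever $F$ is defined.*
4. *If $f$ is positively $\eta_*$-hiding, then in addition $\widetilde F\ge0$ and $\|\widetilde F\|_1\le1$.*

On either network we define the Gibbs measures
$$\pi_\lambda(a)\propto\exp\big(\lambda\,y(a)-\beta\,{\rm viol}(a)\big),\qquad|\lambda|\le\delta\le1,$$
and we assume that
$$M\le e^{\beta/216},\qquad8\delta tM\le\beta,\qquad\text{and, in the relaxed case, }\ \delta M\le1.\tag{6}$$

**Lemma 6.** *Some event has probabilities in $[1/5,4/5]$ under $\pi_\delta$ and $\pi_{-\delta}$ that differ by at least $\delta/5$. On the other hand, every $\eta_*$-hiding $f$ satisfies*
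$$d^2\big(\mathbb E_{\pi_\delta}f,\ \mathbb E_{\pi_{-\delta}}f\big)=\mathcal O(\delta^2\kappa).$$
*Here $\kappa=tM^{-2}$ if the network is relaxed or $f$ is positively $\eta_*$-hiding, and $\kappa=tM^{-0.9}$ otherwise.*

*Proof.* For $i\in\{0,1\}$, let $\mathcal S_i$ be the set of solutions with $y=i$. By Proposition 5(1), the two sets have the same size and $x$ is uniform on each. The mean response on $\mathcal S_i$ is therefore
$$p_i=\mathbb E_xF(x,W(x)+i).$$

We first show that $d^2(p_0,p_1)=\mathcal O(\kappa)$. In the relaxed case $F$ is defined everywhere. For each $u$, apply Lemma 4 with $G=F(\cdot,u)\ge0$, $\widetilde G=\widetilde F(\cdot,u)$ and $\Lambda=1$, and call the resulting function $g_u$. Then $p_i=\sum_ug_u(u-i)$. There are at most $4tM$ values of $u$, so (1) gives $d^2(p_0,p_1)=\mathcal O(tM^{-2})$.

In the strict case take $G=\widetilde G=\widetilde F(\cdot,u)$. Now $\sum_ug_u(u-i)$ is within $M^{-3}$ of $p_i$ in $\ell_1$. If $f$ is positively hiding, then $G\ge0$ and $\Lambda=1$, and the same bound follows by (1) and the triangle inequality. Otherwise the first claim of Lemma 4, with $\Lambda=2M^{0.1}$, gives $d^2(p_0,p_1)\le\|p_0-p_1\|_1=\mathcal O(tM^{-0.9})$.

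Next we show that $\mathcal S=\mathcal S_0\cup\mathcal S_1$ carries almost all the mass. The number $Z_{\rm out}$ of solutions outside $\mathcal S$ is zero in the strict case, and at most $4tM2^{-10t}Z(0)$ in the relaxed case. So the unnormalized weight of $\mathcal S$ is at least $Z(0)/(2e)$. By Proposition 5(2), the weight of its complement is at most
$$e^{4\delta tM}\big(M^2e^{-\beta}Z(0)+Z_{\rm out}\big).$$
By (6), the prefactor is at most $e^{\beta/2}$, and in the relaxed case it is also at most $e^{4t}$. Hence $\pi_\lambda(\mathcal S^c)\le M^{-5}$.

We also have $\pi_\lambda(\mathcal S_1)/\pi_\lambda(\mathcal S_0)=e^\lambda$. Both probabilities therefore lie in $[1/5,4/5]$, and one of them changes by a factor of at least $e^\delta$ between $\lambda=-\delta$ and $\lambda=\delta$. This proves the first claim.

Finally, let $\mathcal I(\lambda)$ be the Fisher information of an outcome $o\sim\mathbb E_{\pi_\lambda}f$. The score of $\pi_\lambda$ is $y-\mathbb Ey$, so $\mathcal I(\lambda)={\rm Var}(\mathbb E[y\mid o])$. Let $q=e^\lambda/(1+e^\lambda)\in[1/4,3/4]$. By Jensen's inequality,
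$$\begin{aligned}\mathcal I(\lambda)&\le\mathbb E\Big[\mathbb E[\,y-q\mid o,\mathbf 1_{\mathcal S}\,]^2\Big]\\
&\le q^2(1-q)^2\sum_o\frac{(p_1(o)-p_0(o))^2}{(1-q)p_0(o)+q\,p_1(o)}+(4tM+1)^2M^{-5}\\
&\le\tfrac12d^2(p_0,p_1)+\mathcal O(t^2M^{-3})=\mathcal O(\kappa).\end{aligned}$$
The distance $d$ between the two endpoints is at most $\frac12\int_{-\delta}^\delta\sqrt{\mathcal I(\lambda)}\,d\lambda$, which gives the second claim. ∎

## VI. Bounding the number of queries from below

*Proof of the lower bounds in Theorem 1.* Fix $b$ with $2^{1-b/2}\le\eta_*$, and set $r_0=5(3b+1)$. Store each bit of the network in one block, placed next to its edge or vertex. We call the resulting system a *patch*.

Under (6), the error distribution obtained from $\pi_{\pm\delta}$ has the required form. Each constraint is a potential of size $\beta$ on at most five neighboring blocks. The term $\pm\delta y$ is a sum of potentials on single terminals, each of size at most $4\delta tM\le\beta$. Every qubit lies in at most two potentials.

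We will choose $M\le n\beta/\epsilon$, so a patch fits in a square of $L^{C_1}$ qubits for an absolute constant $C_1$. For $c$ small and $\beta_0$ large, our assumptions imply $n\ge L^{C_1+3}$. The lattice then holds $m=\Theta(n/L^{C_1})\ge L^2$ disjoint patches. The remaining qubits get no potential and are completely depolarized.

Put $\delta=K'\epsilon/\sqrt m$, with a constant $K'\ge1$ chosen below. For $\sigma\in\{\pm1\}^m$, let $\mu_\sigma\in\mathcal G_n(\beta)$ use $\pi_{\sigma_j\delta}$ on patch $j$.

Suppose that $\sigma$ and $\sigma'$ differ in at least $m/10$ places. At least $m/20$ of these differences have the same orientation. Count how often the event of Lemma 6 occurs on those patches. This gives two binomial laws whose success probabilities lie in $[1/5,4/5]$ and differ by at least $\delta/5$. By the standard estimate for binomials, their total variation distance is $\Omega(\min\{1,\delta\sqrt m\})$. For $K'$ large and $\epsilon_0\le 1/K'$ small, we conclude that $\|\mu_\sigma-\mu_{\sigma'}\|_1>2\epsilon$.

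A successful protocol thus recovers all but $m/10$ of the signs with probability $2/3$. Its expected fraction of wrong signs is at most $2/5$. By averaging, as in Assouad's lemma, there are two sign vectors that differ in a single place $j$ and whose transcripts are at total variation distance at least $1/5$.

Consider one query under these two hypotheses. The outcomes on the flags and on the other patches have the same law under both. Given these outcomes, the data qubits of patch $j$ are in some state with response $f$, and the records of patch $j$ have law $\mathbb E_{\pi_{\pm\delta}}f$. By Lemma 3, $f$ is $\eta_*$-hiding, and positively so for a standard protocol. Lemma 6 then bounds the squared Hellinger distance of each step by $\mathcal O(\delta^2\kappa)$. Therefore
$$N=\Omega(\delta^{-2}\kappa^{-1})=\widetilde\Omega(N_0/\kappa).\tag{7}$$

It remains to choose $M$. We take
$$M_{\rm strict}=\Big\lfloor\min\Big\{e^{\beta/216},\frac{\beta}{216\,\delta L}\Big\}\Big\rfloor,\qquad M_{\rm relaxed}=\big\lfloor\min\{e^{\beta/216},1/\delta\}\big\rfloor .$$
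Both are at most $n\beta/\epsilon$, and both satisfy (6) because $t\le27\log M\le27L$. Both are large because $\beta\ge\beta_0$ and $\delta\le1/L$. Recalling that $\delta^{-2}=\widetilde\Theta(N_0)$, we apply (7) three times.

- The strict network against standard protocols gives $\widetilde\Omega(N_0M_{\rm strict}^2)$, which is the lower bound in (b).
- The relaxed network against all ancilla-free protocols gives $\widetilde\Omega(N_0M_{\rm relaxed}^2)$, the first term in (c).
- The strict network against all ancilla-free protocols gives $\widetilde\Omega(N_0M_{\rm strict}^{0.9})$, which implies the second term in (c).

For (a), take $m=n$ patches of one qubit each, whose bit-flip component $a$ has law proportional to $e^{\pm\delta a}$. Reveal the error itself at every query. Each step then has $d^2=\mathcal O(\delta^2)$, and the same argument gives $N=\Omega(N_0)$. ∎

The construction also applies to states. Consider the Gibbs states $\rho\propto\exp(\sum_{h\in H}\Theta^h)$, with $H$ as before and Hermitian terms $\Theta^h$ of norm at most $\beta$ that need not commute. Bluhm et al. [11] learn such states from $\widetilde{\mathcal O}({\rm poly}(n)\beta^2/\epsilon^4)$ copies using random Pauli measurements. We show that this dependence on $\beta$ and $\epsilon$ cannot be improved with single-qubit measurements. As in [18], the bits are now hidden in Bell states.

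**Corollary 7.** *There are absolute constants $r_1,C',c,\epsilon_0>0$ such that the following holds for fixed $r\ge r_1$ and $D\ge2$. If $\epsilon\le\epsilon_0$ and $C'\log(n/\epsilon)\le\beta\le\epsilon\exp(n^c)$, then learning these Gibbs states to error $\epsilon$ in trace norm with adaptive single-qubit measurements takes $\widetilde\Theta(\beta^2n^2/\epsilon^4)$ copies. The lower bound holds for commuting Hamiltonians of constant range in two dimensions.*

*Proof.* Inequality (2) holds for states, with $\log\rho-\log\rho'$ expanded in Pauli strings. So it suffices to match all Pauli expectations of weight at most $r$ to accuracy $\Theta(\epsilon^2/(\beta n))$. Random Pauli measurements achieve this with $\mathcal O(\beta^2n^2\epsilon^{-4}\log n)$ copies.

For the lower bound, let a block consist of $b$ pairs of qubits, with Bell projectors $\Phi_P$ for $P\in\mathbb P_b$. We claim that for a large constant $b$ there is a balanced $\varphi:\mathbb P_b\to\{0,1\}$ such that $\Gamma=\sum_P(-1)^{\varphi(P)}\Phi_P$ satisfies $|{\rm tr}(\Gamma\psi)|\le\eta_*$ for every fully product state $\psi$.

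Indeed, the Bell outcomes of such a state are independent, and each value has probability at most $1/2$. Their law is thus a mixture of products of uniform distributions on two-element sets. On the first $b-1$ pairs there are $6^{b-1}$ such products, each supported on $2^{b-1}$ points. By Hoeffding's inequality, some Boolean function has bias at most $\eta_*$ on all of them as soon as $2\cdot6^{b-1}\exp(-\eta_*^22^{b-2})<1$. Adding the bit-flip component of the last pair makes it balanced and does not increase the bias.

Encode a bit $a$ in the state
$$\rho_a=\frac{I+(-1)^a\Gamma}{4^b}=(1-\eta_*)\frac{I}{4^b}+\eta_*\,\frac{I+(-1)^a\Gamma/\eta_*}{4^b}.$$
The states $\rho_0$ and $\rho_1$ are normalized complementary projectors of equal rank. Hence $\sum_a\pi_{\pm\delta}(a)\bigotimes_i\rho_{a_i}$ is a commuting Gibbs state of the required form, with $r_1=10b$, and the encoding preserves $\ell_1$ distances.

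The two fractions on the right have unit trace and are nonnegative on product states. Every POVM element of an adaptive single-qubit measurement is a product of positive operators. The whole experiment can therefore be simulated from one observation $(S,a_S)$ per copy, where $S$ contains each block independently with probability $\eta_*$. This observation is positively $\eta_*$-hiding, so the proof of Theorem 1(b) applies. ∎

Some limitations remain. Our bounds concern the number of queries, and we do not claim that the search in Algorithm 1 is computationally efficient. The hard channels are far from the identity, and $r_0$ is a large constant. Finally, when $\beta$ is more than polylogarithmic in $n/\epsilon$, Theorem 1(c) does not match the upper bound. We do not know whether entangled non-stabilizer inputs can improve on the factor $\beta^2$.

## Appendix: Leakage-resilient networks on the square lattice

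Here we prove Proposition 5. As in [13, 14], we split bits into additive shares and iterate. We cannot quote those results directly, for three reasons: the network must stay on a grid, the terminals must stay unshared, and the leakage in (3) has signs.

Draw the circuit on a grid of side $t^{\mathcal O(1)}$. Each vertex in use is an input, a gate, a piece of wire, a crossing of two wires, or the output, whose constraint demands the value $1$. The bits of $x$ and $u$ are terminals at their input vertices. The solutions of this network $\mathcal N_0$ are in bijection with the accepted inputs.

To *refine* a network, we replace each vertex $v$ by a $K\times K$ square of vertices, called its *children*. We replace each edge by five parallel edges between the two squares, called its *shares*. The original bit is decoded as the sum of its shares modulo $2$. A terminal of $v$ is passed to one child.

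**Lemma 8.** *There is an absolute constant $K$ for which the square of $v$ can be filled with edges and constraints so that the following holds for every assignment of its shares and terminal.*

1. *The interior has exactly two solutions if the decoded bits satisfy the constraint of $v$, and none otherwise.*
2. *When one of the two solutions is chosen uniformly, the law of the bits at any one child depends only on the terminal and on at most two fixed shares of each edge.*

*Proof.* Write the constraint of $v$ as $p=0$, for a multilinear polynomial $p$ over $\mathbb F_2$. Replace each edge bit by the sum of its shares and expand. This gives $p=m_1+\dots+m_k$, where each monomial contains at most one share of each edge. Pad with zero terms so that $k\ge3$.

Compute the monomials separately, using gates that copy, multiply, discard or output a constant. Add a ring of bits $z_1,\dots,z_k$ with the constraints $z_i+z_{i+1}=m_i$, indices taken modulo $k$. The ring has two solutions if $p=0$ and none otherwise. When $p=0$, each $z_i$ is uniform.

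Draw this system in a square, with the shares entering at fixed positions on the sides. Draw the ring as a simple closed curve, and let at most two wires meet at each crossing. There are finitely many possible constraints, so a single grid size $K$ accommodates all the drawings.

A gate or wire off the ring involves at most one share of each edge. A crossing of two such wires involves at most two. The bits at a child on the ring are functions of one uniform bit and at most one monomial. This proves the second claim. ∎

Let $\mathcal N_{j+1}$ be the refinement of $\mathcal N_j$, and let $J=\lceil\log_2t\rceil$. The network of Proposition 5 is $\mathcal N_J$. Its side is $K^Jt^{\mathcal O(1)}=t^{\mathcal O(1)}$.

*Proof of Proposition 5(1).* By Lemma 8, every solution of $\mathcal N_j$ lifts to the same number of solutions of $\mathcal N_{j+1}$. So a uniform solution $a=a^{(J)}$ decodes to uniform solutions $a^{(J-1)},\dots,a^{(0)}$ with the same terminals. ∎

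The same count describes the law of $a^{(j+1)}$ given $a^{(j)}$. Each edge is shared uniformly and independently, and then each square independently picks one of its two interior solutions.

*Proof of Proposition 5(2).* Write $Z_j$ for the function $Z$ of $\mathcal N_j$. Let the constant $Q$ bound the number of interior assignments of a square, and fix the shares and terminals. The sum of $\zeta^{\rm viol}$ over the interior of a square is at most $2+Q\zeta$ if the decoded constraint holds, and at most $Q\zeta$ if it fails. If $\mathcal N_j$ has $k_j$ vertices, it follows that
$$\frac{Z_{j+1}(\zeta)}{Z_{j+1}(0)}\le(1+Q\zeta)^{k_j}\,\frac{Z_j(Q\zeta)}{Z_j(0)} .$$

An assignment of $\mathcal N_0$ is determined by the inputs, the set of violated vertices and the bits at those vertices. At least a fraction $1/(2tM)$ of the inputs is accepted. With $\zeta_*=Q^J\zeta$, we get
$$\frac{Z_0(\zeta_*)}{Z_0(0)}\le1+2tM\big((1+32\zeta_*)^{k_0}-1\big).$$
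Both $Q^J$ and $\sum_jk_j$ are $t^{\mathcal O(1)}$. For $\zeta\le M^{-2}$ and large $M$, the two displays give $Z_J(\zeta)/Z_J(0)\le1+t^{\mathcal O(1)}M\zeta\le1+M^2\zeta$. ∎

*Proof of Proposition 5(3) and (4).* Assign each bit of $\mathcal N_J$ to one vertex at which it occurs. Given a set $S$ of bits, we mark vertices as follows.

- A vertex of $\mathcal N_J$ is *open* if a bit assigned to it lies in $S$. It is *exposed* if it is open and carries a terminal.
- A vertex of a coarser network is *open* if at least two of its children are open.
- A vertex of a coarser network that carries a terminal is *exposed* if some child is open, or if the child carrying the terminal is exposed.

An open vertex with a terminal is always exposed. The *view* at level $j$ consists of the bits of $a^{(j)}$ at open vertices and the terminals of exposed vertices.

We claim that, given $a^{(j)}$, the law of the view at level $j+1$ depends only on the view at level $j$. Given all shares and terminals, the squares are independent. A vertex that is not open has at most one open child. By Lemma 8, the law of its contribution depends only on at most two shares of each edge, and on its terminal if it is exposed. So an edge with no open endpoint enters through at most four of its five shares. These are uniform whatever the value of the edge, which proves the claim. By induction,
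$$\text{given $a^{(0)}$, the law of $a_S$ depends only on the view at level $0$.}\tag{8}$$

To handle the signs in (3), write any real function $\Psi$ of $S$ as $\Psi(S)=\sum_{A\subseteq S}\Psi_A$, and define $\|\Psi\|=\sum_A|\Psi_A|\,\eta_*^{|A|}$. Then (3) gives
$$\Big\|\sum_S\Psi(S)f_S(a)\Big\|_1\le\|\Psi\|\qquad\text{for every $a$.}\tag{9}$$
This norm is multiplicative on functions of disjoint sets of bits. The marks of distinct vertices at one level depend on disjoint sets of bits.

Let $\eta_j$ and $\xi_j$ bound the norms of the indicators "open" and "exposed" for a vertex of $\mathcal N_{J-j}$. We may take $\eta_0=\xi_0=(1+\eta_*)^5-1$. The indicator that at least two of several Boolean variables equal $1$ is $\sum_{i\ge2}(-1)^i(i-1)\,\mathsf e_i$, where $\mathsf e_i$ is the $i$th elementary symmetric polynomial. If $K^2\eta_j\le1$, then
$$\sum_{i\ge2}(i-1)\frac{(K^2\eta_j)^i}{i!}\le(K^2\eta_j)^2 .$$
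A vertex with a terminal is unexposed exactly when the child with the terminal is unexposed and no other child is open. We may therefore take
$$\eta_{j+1}=(K^2\eta_j)^2,\qquad1+\xi_{j+1}=(1+\xi_j)(1+\eta_j)^{K^2}.$$

If $K^4\eta_0\le1/2$, these recursions give $\eta_j\le2^{1-2^j}\eta_0$ and $\xi_j\le e^{3K^2\eta_0}-1$. Choose the absolute constant $\eta_*$ so small that also $\eta_j+\xi_j\le\xi:=2^{-200}$ for all $j$. Our choice of $J$ gives $\eta_J\le2^{-t}\le M^{-18}$.

For $T\subseteq[t]$, let $\Psi^T(S)$ indicate that no vertex of $\mathcal N_0$ is open and that the exposed bits of $x$ are exactly those in $T$. This is a product over the vertices of $\mathcal N_0$. The factor is "exposed minus open" for the bits of $x$ in $T$, "one minus exposed" for the other bits of $x$, and "one minus open" elsewhere. Hence
$$\|\Psi^T\|\le2\,\xi^{|T|}(1+\xi)^{t-|T|},\qquad\Big\|1-\sum_T\Psi^T\Big\|\le(1+\eta_J)^{k_0}-1\le M^{-4}.$$

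Now define
$$F_T=\mathbb E\Big[\sum_S\Psi^T(S)f_S(a)\ \Big|\ a^{(0)}\Big].$$
By (8), $F_T$ depends only on $(x_T,u)$. Set it to zero for values of $(x_T,u)$ that occur in no solution. By (9), $\|F_T\|_1\le\|\Psi^T\|$. The function
$$\widetilde F(x,u)=\sum_{|T|\le t/50}F_T(x_T,u)$$
has degree at most $t/50$ in $x$, and $\|\widetilde F\|_1\le2(1+2\xi)^t\le2M^{0.1}$. Wherever $F$ is defined,
$$\|F-\widetilde F\|_1\le M^{-4}+\sum_{|T|>t/50}\|\Psi^T\|\le M^{-4}+2\cdot4^t\,\xi^{t/50}\le M^{-3}.$$
This proves (3).

If $f$ is positively hiding, use its nonnegative expansion. Each $F_T$ is then nonnegative, with mass at most $\sum_S\Psi^T(S)\|f_S\|_1$. The $\Psi^T$ indicate disjoint events and $\sum_S\|f_S\|_1=1$. Hence $\widetilde F\ge0$ and $\|\widetilde F\|_1\le1$, which proves (4). ∎
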